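\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\eps{\epsilon} \def\D{\mathcal{D}} \def\E{\mathbf{E}} \def\Inf{\mathsf{Inf}}
\def\bR{\mathbf{R}} \def\bT{\mathbf{T}} \def\bW{\mathbf{W}} \def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}} \def\bJ{\mathbf{J}} \def\bK{\mathbf{K}} \def\bQ{\mathbf{Q}}
\def\bx{\boldsymbol{x}} \def\bs{\boldsymbol{s}} \def\bb{\boldsymbol{b}}
\def\bt{\boldsymbol{t}} \def\bh{\boldsymbol{h}} \def\bg{\boldsymbol{g}}
\def\boldf{\boldsymbol{f}} \def\bD{\boldsymbol{\mathcal{D}}}

\title{Distribution-free Junta Testing without Literal Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu, Servedio, Sheng and Xie proved that Boolean $k$-juntas can be $\eps$-tested in the
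distribution-free model, adaptively and with one-sided error, using $\tilde O(k^2)/\eps$ queries.
We give a short, self-contained proof of this theorem, with the sharper bound $O(k^2+k/\eps)$.
The earlier testers search over blocks of variables, check that each block behaves like a literal
by calling a uniform-distribution junta tester, and then locate that literal. Ours repeats a single
kind of round and has none of these subroutines. Its analysis is one coupling together with the
Fourier formula for influence. We also include a short analysis of Chen et al.'s construction
showing that non-adaptive testers need $\Omega(2^{k/3})$ queries for $n$-variable functions when
$k\le n/200$ and $\eps=1/3$.
\end{abstract}

\section{Introduction}

Property testing, which goes back to \cite{BLR93,RS96}, asks how many evaluations of a function are
needed to tell members of a class from functions that are $\eps$-far from the class. One of its basic
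examples is the class of \emph{$k$-juntas}, the functions $f:\{0,1\}^n\to\{0,1\}$ that are determined
by at most $k$ coordinates. When distance is measured under the uniform distribution, Fischer et
al.~\cite{FKRSS04} showed that $\mathrm{poly}(k)/\eps$ queries suffice. Blais \cite{Bla09} lowered
this to $O(k\log k+k/\eps)$, which is optimal for small constant $\eps$ by a result of
Sa\u{g}lam \cite{Sag18}.

\medskip\noindent{\bf Distribution-free property testing.}
In the model of Goldreich, Goldwasser and Ron \cite{GGR98}, distance is measured under an unknown
distribution $\D$, which the tester can only sample. The analyses in \cite{FKRSS04,Bla09} use the
independence of the coordinates, and so do not apply to a general $\D$.

\medskip\noindent{\bf Prior results on distribution-free junta testing.}
The self-correction method of Halevy and Kushilevitz \cite{HK07} yields a tester with $O(2^k/\eps)$
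queries. Chen, Liu, Servedio, Sheng and Xie \cite{CLSSX18} obtained the first polynomial bound, a
one-sided adaptive tester with $O(k^2\log k+k^2/\eps)$ queries, and showed that non-adaptive testers
need exponentially many. Bshouty \cite{Bsh19} gave a simpler tester with $\tilde O(k/\eps)$ queries,
but with two-sided error. Zhang \cite{Zha} obtained one-sided error with $O(k^2\log k+k/\eps)$
queries.\footnote{We refer to the current version of \cite{Zha}. Its bounds of the form
$\tilde O(k)/\eps$ require either $\eps\le 1/k$ or a symmetry assumption on $f$.}
Belovs \cite{Bel19} gave a quantum tester with $O(k/\eps)$ queries.

The three classical testers \cite{CLSSX18,Bsh19,Zha} share a plan. They find relevant blocks of
variables by binary search. They run the tester of \cite{Bla09} to check that a restriction of $f$ to
each block is close to a $1$-junta, and a further test to rule out its being close to a constant.
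Finally, they decide which side of a random partition of the block holds the resulting literal. The
proofs must account for errors in each of the randomized subroutines.

\subsection{Our results}

We show that this plan can be bypassed.

\begin{theorem}[Upper bound]\label{main}
For all $k\ge1$ and $0<\eps\le1$, Boolean $k$-juntas have an adaptive distribution-free $\eps$-tester
with one-sided error and query complexity $O(k^2+k/\eps)$.
\end{theorem}

This implies the main theorem of \cite{CLSSX18} (Theorem 1.1 there), since for $\eps>1$ there is
nothing to reject. It also removes the logarithm from the bound of \cite{Zha}. It does not settle
Bshouty's question of whether $\tilde O(k/\eps)$ queries suffice with one-sided error.

For completeness we also prove the companion lower bound of Chen et al. Here the ideas are theirs, and
only the analysis is shorter.

\begin{theorem}[Lower bound \cite{CLSSX18}]\label{lower}
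Let $1\le k\le n/200$. Every non-adaptive distribution-free $(1/3)$-tester for $k$-juntas on
$\{0,1\}^n$ has query complexity $\Omega(2^{k/3})$.
\end{theorem}

\subsection{Ideas and techniques}

\noindent{\bf The algorithm.}
The tester collects disjoint relevant blocks and rejects when it has $k+1$ of them. In each round it
cuts every block in two at random and identifies one half that is still relevant. Let $\bT$ be the set
of all coordinates outside these halves. Two observations drive the proof.

First, \emph{any} two inputs that differ only inside $\bT$ and have different values give progress: we
shrink all the blocks to their relevant halves at once, and add the set on which the two inputs differ.
This removes the binary search.

Second, the variables that the blocks ``hide'' can be \emph{defined} from the distribution of $\bT$,
as those lying in $\bT$ with probability below $1/4$. A random cut separates two given coordinates half
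the time, so each block has at most one such variable, whatever $f$ is. This removes the need to test
for literals, or to locate them.

The other ingredients come from earlier work. Collecting relevant blocks is the strategy of
\cite{FKRSS04,Bla09,CLSSX18}, and witnesses that flip a whole block appear in \cite{Bel19,Zha}.
Flipping a sample on the discarded halves is the idea of \cite{CLSSX18}, and our majority-vote junta
is adapted from the proof of their Lemma 3.2. Zhang \cite{Zha} already shares the cost of a round among
$\Theta(1/\eps)$ samples, using pairwise independent sets where we use a single set. The Fourier formula
for influence is standard \cite{FKRSS04,Bla09}, and the influence of a set is compared with that of a
random subset in \cite{BCELR18}.

\medskip\noindent{\bf The lower bound.}
We use the hard instances of \cite{CLSSX18}, with minor changes, and essentially their bad events.
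Building the yes- and no-instance on one probability space replaces their auxiliary algorithm and the
three lemmas about it.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} contains the definitions and the one fact about influence that we need.
Theorems~\ref{main} and~\ref{lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, which
are independent of each other.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation.}
We identify strings in $\{0,1\}^n$ with subsets of $[n]$. The symbol $\oplus$ denotes symmetric
difference, so $x\oplus B$ is $x$ with the coordinates in $B$ flipped. We write $\overline B$ for
$[n]\setminus B$ and $x_B$ for the restriction of $x$ to $B$. Random variables are in boldface.

\medskip\noindent{\bf Distribution-free property testing.}
A function $f$ is \emph{$\eps$-far from $k$-juntas under $\D$} if
$\Pr_{\bx\leftarrow\D}[f(\bx)\ne h(\bx)]\ge\eps$ for every $k$-junta $h$. An \emph{$\eps$-tester} may
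query $f$ and draw independent labeled samples $(\bx,f(\bx))$ with $\bx\leftarrow\D$; both count
toward its query complexity. For every $\D$, it must accept each $k$-junta, and reject each $\eps$-far
function, with probability at least $2/3$. It is \emph{one-sided} if it never rejects a $k$-junta. It is
\emph{non-adaptive} if its queries are determined by its coins and its labeled samples.

\medskip\noindent{\bf Certificates.}
The tester rejects only on the following kind of evidence.

\begin{definition}
A string $a$ is a \emph{witness} for $B\subseteq[n]$ if $f(a)\ne f(a\oplus B)$. A \emph{certificate of
size $\ell$} is a list $(a_1,B_1),\dots,(a_\ell,B_\ell)$ in which the \emph{blocks} $B_j$ are pairwise
disjoint and each $a_j$ is a witness for $B_j$.
\end{definition}

If $f(x)$ depends only on $x_J$, then every set with a witness meets $J$. Hence a $k$-junta has no
certificate of size $k+1$.

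\medskip\noindent{\bf Influence.}
For a function $G$ from $\{0,1\}^n$ to a finite set, and for $C\subseteq[n]$, let
\[
\Inf_G(C):=\Pr\big[G(\bX)\ne G(\bX\oplus(\bY\cap C))\big],
\]
where $\bX,\bY\subseteq[n]$ are uniform and independent.

\begin{lemma}\label{lem:inf}
If a random set $\bT\subseteq[n]$ satisfies $\Pr[i\in\bT]\ge1/4$ for every $i\in C$, then
$\Inf_G(C)\le4\,\E[\Inf_G(\bT)]$.
\end{lemma}

\begin{proof}
Expand the indicator of $G(X)=v$ as $\sum_A c_v(A)\chi_A(X)$ in the orthonormal basis
$\chi_A(X)=(-1)^{|A\cap X|}$, and put $w(A)=\sum_v c_v(A)^2\ge0$. By orthonormality, every fixed $Z$
satisfies
\[
\Pr\big[G(\bX)=G(\bX\oplus Z)\big]=\sum_A w(A)\chi_A(Z).
\]
Taking $Z=\emptyset$ gives $\sum_A w(A)=1$. For any $S\subseteq[n]$, the mean of $\chi_A(\bY\cap S)$
is $0$ if $A$ meets $S$ and $1$ otherwise. Therefore
$\Inf_G(S)=\sum_{A:\,A\cap S\ne\emptyset}w(A)$. The lemma follows because each $A$ that meets $C$ also
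meets $\bT$ with probability at least $1/4$.
\end{proof}

\section{Proof of Theorem~\ref{main}: A tester with $O(k^2+k/\eps)$ queries}\label{sec:upper}

Given a certificate $(a_1,B_1),\dots,(a_\ell,B_\ell)$, define
$G=(G_1,\dots,G_\ell):\{0,1\}^n\to\{0,1\}^\ell$ and a map $\tau$ on subsets of $[n]$ by
\begin{equation}\label{eq:def}
G_j(R):=f(a_j)\oplus f\big(a_j\oplus(R\cap B_j)\big),
\qquad
\tau(R):=R\oplus\bigcup_{j:\,G_j(R)=1}B_j .
\end{equation}
Evaluating $\tau$ takes $2\ell$ queries. When $\ell=0$, the function $G$ is constant and $\tau(R)=R$.

\subsection{Intuition}

Suppose that each $G_j(R)$ simply reports whether $R$ contains some $i_j\in B_j$, and let
$I=\{i_1,\dots,i_\ell\}$. For uniform $\bR$, the set $\bT=\tau(\bR)$ is then a uniform subset of
$\overline I$. So $x\oplus\bT$ remembers nothing about $x$ except $x_I$, and a function far from
$k$-juntas must often have $f(\bx)\ne f(\bx\oplus\bT)$ on a sample $\bx$.

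We never check that $G$ has this form. We only check whether $G$ reacts to random changes inside $\bT$.
If it does, we have found a new block. If it rarely does, then Lemma~\ref{lem:inf} shows that $G$ nearly
ignores all but $\ell$ coordinates, which is enough for the argument above.

\subsection{Description of the algorithm and the proof of correctness}

The tester appears in Figure~\ref{fig:alg}. A round \emph{succeeds} if the condition in step 4 holds.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm HalveAndTest}$(f,\D,k,\eps)$

\smallskip
Start with the empty certificate. Repeat the following round $36(k+1)$ times, where
$(a_j,B_j)_{j\in[\ell]}$ is the current certificate and $\tau$ is given by \eqref{eq:def}.
\begin{enumerate}[itemsep=0mm,topsep=1.5mm]
\item Draw $\bR,\bX,\bY\subseteq[n]$ uniformly and independently, and compute $\bT=\tau(\bR)$.
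\item For each $j\in[\ell]$, form the \emph{block candidate}
      $\big(a_j\oplus(\bX\cap B_j),\ \bY\cap\bT\cap B_j\big)$.
\item For each of $\lceil1/\eps\rceil$ fresh samples $\bx\leftarrow\D$, form the
      \emph{sample candidate} $(\bx,\bT)$.
\item If some candidate $(a,B)$ has $f(a)\ne f(a\oplus B)$, then replace every $(a_j,B_j)$ by
      $\big(a_j\oplus(\bR\cap B_j),\ B_j\setminus\bT\big)$ and append one such candidate.
\item If the list now has $k+1$ pairs, stop and reject.
\end{enumerate}
Accept if no round has rejected.
\end{minipage}}
\caption{The tester.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:valid}
A successful round turns a certificate of size $\ell$ into a certificate of size $\ell+1$.
\end{lemma}

\begin{lemma}\label{lem:progress}
If $f$ is $\eps$-far from $k$-juntas under $\D$, then a round that starts from any certificate of size
$\ell\le k$ succeeds with probability at least $1/12$.
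\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main} assuming Lemmas~\ref{lem:valid} and~\ref{lem:progress}]
A round uses at most $4k+2\lceil1/\eps\rceil$ queries and samples, so the total is $O(k^2+k/\eps)$. By
Lemma~\ref{lem:valid}, the tester rejects only when it holds a certificate of size $k+1$, so it never
rejects a $k$-junta. If $f$ is $\eps$-far and the number of rounds were unlimited, then by
Lemma~\ref{lem:progress} the expected number of rounds until rejection would be at most $12(k+1)$. By
Markov's inequality, $36(k+1)$ rounds suffice with probability at least $2/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}

The appended block has a witness and lies inside $\bT$, so it is disjoint from the pairwise disjoint
sets $B_j\setminus\bT$. It remains to check that $c=a_j\oplus(\bR\cap B_j)$ is a witness for
$B_j\setminus\bT$.
\begin{itemize}[itemsep=0mm]
\item If $G_j(\bR)=1$, then $B_j\setminus\bT=B_j\cap\bR$. Flipping this set takes $c$ to $a_j$, and
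      $f(c)\ne f(a_j)$.
\item If $G_j(\bR)=0$, then $B_j\setminus\bT=B_j\setminus\bR$. Flipping this set takes $c$ to
      $a_j\oplus B_j$, and $f(c)=f(a_j)\ne f(a_j\oplus B_j)$.\qed
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:progress}}

Fix the certificate, and let $p$ be the probability that some block candidate satisfies the condition in
step 4. The $j$-th one does so exactly when $G_j(\bX)\ne G_j(\bX\oplus(\bY\cap\bT))$. Hence
$p=\E[\Inf_G(\bT)]$. Define
\[
I:=\big\{i\in[n]:\Pr[i\in\bT]<1/4\big\}.
\]

\noindent{\bf The set $I$ has at most $k$ elements.}
A coordinate outside all blocks lies in $\bT$ with probability $1/2$, so it is not in $I$. Now let
$i\ne i'$ be in the same block. On that block $\bT$ equals $\bR$ or its complement, so $\bT$ contains
exactly one of $i,i'$ with probability $1/2$. Thus $\Pr[i\in\bT]+\Pr[i'\in\bT]\ge1/2$, and $i,i'$ are
not both in $I$. It follows that $|I|\le\ell\le k$.

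\medskip\noindent{\bf Randomizing $\bT$ outside $I$ changes its law by at most $4p$.}
Let $\bW$ be a uniform subset of $\overline I$, independent of $\bR$, and put
$\bT'=\tau(\bR\oplus\bW)$. Since $\bR\oplus\bW$ is uniform, $\bT'$ has the same law as $\bT$. By
\eqref{eq:def}, we have $\bT'=\bT\oplus\bW$ whenever $G(\bR\oplus\bW)=G(\bR)$. So
Lemma~\ref{lem:inf} gives
\begin{equation}\label{eq:couple}
\Pr[\bT'\ne\bT\oplus\bW]\le\Inf_G(\overline I)\le4p .
\end{equation}

\noindent{\bf Comparing $f$ with a junta.}
For fixed $x$, the string $x\oplus\bT\oplus\bW$ equals $x\oplus\bT$ on $I$, and is uniform and
independent of $\bT$ on $\overline I$. Its law therefore depends only on $x_I$. Let $h(x)$ be the more
likely value of $f(x\oplus\bT\oplus\bW)$, with ties resolved to $0$. Then $h$ is a $k$-junta, so the
\emph{bad} strings, those with $f(x)\ne h(x)$, have mass at least $\eps$ under $\D$. For every bad $x$,
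\eqref{eq:couple} and the definition of $h$ give
\[
\Pr\big[f(x\oplus\bT)\ne f(x)\big]=\Pr\big[f(x\oplus\bT')\ne f(x)\big]
\ge\Pr\big[f(x\oplus\bT\oplus\bW)=h(x)\big]-4p\ge\tfrac12-4p .
\]

The samples are independent of $\bT$, and one of them is bad with probability at least
$1-(1-\eps)^{\lceil1/\eps\rceil}\ge1/2$. Applying the last display to the first bad sample shows that
the round succeeds with probability at least $1/4-2p$. It also succeeds with probability at least $p$,
and $\max\{p,\,1/4-2p\}\ge1/12$. This proves the lemma, and with it Theorem~\ref{main}.\qed

\section{Proof of Theorem~\ref{lower}: An $\Omega(2^{k/3})$ bound for non-adaptive testers}
\label{sec:lower}

Since $n>k$, a tester needs at least one query or sample, so we may assume that $k$ is large. Below,
$o(1)$ tends to $0$ as $k\to\infty$, uniformly over $n\ge200k$. Suppose that a non-adaptive
$(1/3)$-tester uses $q=\lfloor2^{k/3}\rfloor$ samples and $q$ queries.

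We use Hoeffding's inequality \cite{Hoe63}: for $\delta>0$, the probability that $N$ independent fair
bits sum to at most $(1/2-\delta)N$ is at most $e^{-2\delta^2N}$. Call two strings \emph{near} if their
Hamming distance is at most $0.4n$. A uniform string is then near a fixed one with probability at most
$e^{-n/50}$.

\subsection{The yes- and no-instances}

Let $m=18(2^k+n)$. Draw the following uniformly and independently: a $k$-element set
$\bJ\subseteq[n]$; a truth table on $k$ bits, which defines a junta $\bh$ on $\bJ$; strings
$\bs_1,\dots,\bs_m\in\{0,1\}^n$; bits $\bb_1,\dots,\bb_m$; and indices $\bt_1,\dots,\bt_q\in[m]$. Let
$\bK=\{\bt_1,\dots,\bt_q\}$, and let $\bD$ be uniform on the multiset $\{\bs_1,\dots,\bs_m\}$. Define
\begin{align*}
\boldf(z)&:=\bb_t\ \text{ for the least $t\in\bK$ such that $\bs_t$ agrees with $z$ on $\bJ$},\\
\bg(z)&:=\bb_t\ \text{ for the least $t\in[m]$ such that $\bs_t$ agrees with $z$ on $\bJ$ and is near $z$}.
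\end{align*}
In either case the value is $\bh(z)$ if there is no such $t$.

Run the tester on $\boldf$ and on $\bg$ with the same coins and the same sample points
$\bs_{\bt_1},\dots,\bs_{\bt_q}$. Conditioned on $\bJ$, the strings and the indices, $\boldf$ is a
uniformly random junta on $\bJ$. Hence the indices are independent of $(\boldf,\bs_1,\dots,\bs_m)$. They
are independent of $(\bg,\bs_1,\dots,\bs_m)$ by construction. So in each run, given the input, the sample
points are independent draws from $\bD$, as the model requires.

\begin{lemma}\label{lem:lower}
With probability $1-o(1)$, the function $\bg$ is $(1/3)$-far from $k$-juntas under $\bD$ and the two
runs have the same output.
\end{lemma}

Since $\boldf$ is a $k$-junta, the first run accepts with probability at least $2/3$. By the lemma, the
acceptance probability of the second run is both at least $2/3-o(1)$ and at most $1/3+o(1)$. This
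contradiction proves Theorem~\ref{lower}.

\subsection{Proof of Lemma~\ref{lem:lower}}

Let $\bQ$ consist of the sample points and the queries that the tester makes when the samples are labeled
$\bb_{\bt_1},\dots,\bb_{\bt_q}$. By non-adaptivity, $\bQ$ is determined by the coins, the indices and
$(\bs_t,\bb_t)_{t\in\bK}$. Given these, $\bJ$ and the strings $\bs_t$ with $t\notin\bK$ are still
uniform. We bound four events by union bounds.
\begin{itemize}[itemsep=0mm]
\item[$E_1$:] Two strings $\bs_t,\bs_{t'}$ with $t\ne t'$ are near. The probability is at most
  $m^2e^{-n/50}$.
\item[$E_2$:] Some $z\in\bQ$ is near some $\bs_t$ with $t\notin\bK$. The probability is at most
  $2qm\,e^{-n/50}$.
\item[$E_3$:] Some $z\in\bQ$ agrees on $\bJ$ with some $\bs_t$, $t\in\bK$, that is not near it. The
  probability is at most $2q^2(0.6)^k$.
\item[$E_4$:] Some $k$-junta $\phi$ has $\phi(\bs_t)\ne\bb_t$ for fewer than $m/3$ indices $t$. There
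  are at most $2^{n+2^k}$ choices of $\phi$, so the probability is at most
  $2^{n+2^k}e^{-m/18}=(2/e)^{n+2^k}$.
\end{itemize}
All four bounds are $o(1)$, because $q\le m\le18(2^{n/200}+n)$ and $2^{2/3}\cdot0.6<1$.

Suppose that none of the events occurs. Excluding $E_1$ gives $\bg(\bs_t)=\bb_t$ for all $t$, and
excluding $E_4$ then makes $\bg$ $(1/3)$-far from $k$-juntas under $\bD$. Excluding $E_2$ and $E_3$
ensures that, for each $z\in\bQ$, the same indices $t$ qualify in the definitions of $\boldf(z)$ and
$\bg(z)$. So $\boldf=\bg$ on $\bQ$. Both runs therefore receive the labels
$\bb_{\bt_1},\dots,\bb_{\bt_q}$, make the same queries, and get the same answers.\qed

\end{document}
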